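# APPROXIMATE LAGRANGE MULTIPLIERS AND ORDER COMPLETENESS: THE SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

The Lagrange multiplier theorem for convex programs with vector objectives requires an order complete cone. We determine how nearly it can hold for any other linearly closed, pointed cone. Suppose that every regular program with a linear objective, one scalar constraint and order bounded feasible values has a multiplier whose duality gap is at most $\gamma$ times the spread of those values. If $\gamma<(\sqrt2-1)/2$, then the cone is order complete. The Lorentz cones show that this constant cannot be raised. The proof rests on a sharp, dimension-free theorem which turns approximate Riesz decompositions into arbitrarily accurate ones.

## 1. APPROXIMATE MULTIPLIERS

### 1.1 Motivation

Let $Y$ be a real vector space ordered by a convex cone $S$. Except in Example 4, $S$ is pointed and *linearly closed*, that is, it meets each line in a closed set. The cone is *order complete* if every non-empty set with an upper bound has a least one.

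Borwein (1981, Theorem 19) writes a vector convex program as the minimization of $f(x)$ subject to $0\in H(x)$, where $H$ is a relation with convex graph. When $S$ is normal and order complete, he obtains an exact multiplier from the openness of $H$ and the continuity of $f$. In finite dimensions order completeness holds only for cones with linearly independent generators. It therefore excludes the Lorentz cones, the semidefinite cones and most polyhedral cones. One might hope that many of these at least admit multipliers with a small error. We show that none of them does so for all programs.

It suffices to test a simple class of programs. Let $X$ be a vector space, let $f:X\to Y$ be linear, and let $H:X\to\mathbb R$ be a convex relation which is *regular*, meaning that $0$ is interior to its range. Consider

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad 0\in H(x),$$

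and suppose that

$$\mu\le f(x)\le \nu\qquad\text{whenever } 0\in H(x). \tag{1.1}$$

For $\gamma\ge0$, call $T\in Y$ a *$\gamma$-multiplier* if

$$f(x)+\xi T\ \ge\ \mu-\gamma(\nu-\mu)\qquad (x\in X,\ \xi\in H(x)). \tag{1.2}$$

We say that $S$ has *property* $M(\gamma)$ if a $\gamma$-multiplier exists for all such $X,f,H,\mu,\nu$. Set

$$\gamma_0=\frac{\sqrt2-1}{2}=0.2071\ldots$$

**THEOREM 1:**

*(a) If a linearly closed pointed cone has $M(\gamma)$ for some $\gamma<\gamma_0$, then it is order complete and has $M(0)$.*

*(b) For every real Hilbert space $E$, the Lorentz cone $\{(\alpha,v)\in\mathbb R\times E\mid \alpha\ge\|v\|\}$ has $M(\gamma_0)$.*

The Lorentz cone is not a lattice cone when $\dim E\ge2$, so the constant in (a) is best possible. Part (a) needs no topology, no order unit and no restriction on dimension. It is proved in Section 3, and (b) is proved in Section 4.

### 1.2 Earlier Work

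The exact Hahn–Banach theorem is known to force order completeness. This is due to Silverman and Yen (1959), Bonnice and Silverman (1967) and To (1971). Elster and Nehse (1978) and Nehse (1978) give the corresponding equivalences for theorems of optimization, including the Farkas lemma. Theorem 1 is a sharp stability theorem for this circle of results. For spaces $C(\Omega)$ with their given norm, Amir (1962) and Isbell and Semadeni (1963) showed that a projection constant below 2 forces order completeness. There the lattice structure is present from the start, and our main task is to produce it.

The decomposition problem of Section 2 is known in mathematical physics as the joint measurability of two binary observables. Plávala (2016) and Kuramochi (2020) proved that exact solvability characterizes simplices. Namioka and Phelps (1969) had characterized simplices by their tensor products with a square. The square has since been replaced by any non-simplex, by Aubrun et al. (2021) in finite dimensions and in the preprint arXiv:2612.45218 in general. These characterizations are qualitative. Degrees of incompatibility for a fixed order unit are studied by Busch et al. (2013) and by Bluhm, Jenčová and Nechita (2020). With the unit fixed there is no threshold (Example 2), so we shall let it vary.

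### 1.3 Reduction to Interpolation

For $e\in S$ set

$$I(e)=\{y\mid -e\le y\le e\},\qquad Y_e=\bigcup_{n\ge1} nI(e).$$

Then $Y_e$ is a normed space with closed unit ball $I(e)$ and closed positive cone. We call $e$ an *order unit* if $Y_e=Y$. The space $Y$ has the *Riesz interpolation property* if $l_1,l_2\le u_1,u_2$ implies that $l_1,l_2\le y\le u_1,u_2$ for some $y$.

**LEMMA 2:** *Let $\lambda=1+2\gamma$. Then $M(\gamma)$ is equivalent to the following statement. Whenever $e\in S$ and $(a_i,r_i)$, $(b_j,r_j')$ are non-empty families in $Y\times(0,\infty)$ with*

$$a_i-b_j\in (r_i+r_j')\,I(e)\qquad\text{for all } i,j, \tag{1.3}$$

*there is $y\in Y$ with*

$$b_j-\lambda r_j'e\ \le\ y\ \le\ a_i+\lambda r_ie\qquad\text{for all } i,j. \tag{1.4}$$

*Moreover, it is enough to assume $M(\gamma)$ for programs in which both bounds in (1.1) are attained.*

PROOF: Assume the statement and take a program (P). Set $e=(\nu-\mu)/2$ and $m=(\mu+\nu)/2$. For $\xi\in H(x)$ with $\xi>0$ and $\xi'\in H(x')$ with $\xi'<0$, put

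$$a=\frac{f(x)-m}{\xi},\quad r=\frac1\xi,\qquad b=\frac{f(x')-m}{\xi'},\quad r'=-\frac1{\xi'}.$$

Both families are non-empty by regularity. The point $(rx+r'x')/(r+r')$ is feasible and has value $m+(a-b)/(r+r')$, so (1.3) holds. Let $y$ satisfy (1.4). Since $m-\lambda e=\mu-\gamma(\nu-\mu)$, the vector $T=-y$ satisfies (1.2) for $\xi\ne0$. For $\xi=0$ use (1.1).

Conversely, suppose (1.3) holds. Let $X=Y$, let $f$ be the identity, and let the graph of $H$ be the convex hull of

$$(a_i/r_i,\ 1/r_i),\qquad (-b_j/r_j',\ -1/r_j'),\qquad (\pm e,\ 0). \tag{1.5}$$

Then $H$ is regular. In a convex combination with second coordinate zero, the weights on the first two families have the form $cp_ir_i$ and $cq_jr_j'$, where $c\ge0$ and $p,q$ are probability vectors. These points contribute

$$c\sum_{i,j} p_iq_j(a_i-b_j)\ \in\ \Big(\sum_i cp_ir_i+\sum_j cq_jr_j'\Big)I(e).$$

Thus (1.1) holds with the attained bounds $\mu=-e$ and $\nu=e$. If $T$ is a $\gamma$-multiplier, then $y=-T$ satisfies (1.4). □

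An order complete cone has $M(0)$, since one may take $y=\sup_j(b_j-r_j'e)$. We record two consequences of $M(\gamma)$ for general $\gamma$.

First, *each $Y_e$ is complete*. A Cauchy sequence has a subsequence with $\|y_i-y_j\|\le 2^{-i}+2^{-j}$. On taking $a_i=b_i=y_i$ and $r_i=r_i'=2^{-i}$, we obtain its limit from (1.4).

Second, $S$ has the following property.

> $I(\gamma)$: If $e\in S$ and $L,U$ are non-empty sets with $0\le u-l\le 2e$ for all $l\in L$ and $u\in U$, then some $y$ satisfies $l-\gamma e\le y\le u+\gamma e$ for all $l\in L$ and $u\in U$.

To see this, apply Lemma 2 to the points $a=u-e/2$ and $b=l+e/2$, with all radii equal to $1/2$.

## 2. APPROXIMATE DECOMPOSITION

### 2.1 The Decomposition Region

Throughout this section $Y$ has an order unit. Call $(s,t)\in[0,1]^2$ *admissible* at an order unit $e$ if for all $A,B\in I(e)$ there is $C\in Y$ with

$$e+\varepsilon sA+\eta tB+\varepsilon\eta\, C\ \ge\ 0\qquad(\varepsilon,\eta=\pm1). \tag{2.1}$$

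These inequalities say that $tB\pm C\in I(e\pm sA)$. Admissibility is therefore equivalent to

$$2t\,I(e)\ \subset\ I(e+sA)+I(e-sA)\qquad\text{for all } A\in I(e). \tag{2.2}$$

Let $\Gamma(e)$ be the closure of the set of admissible pairs, and let $\Gamma$ be the intersection of the sets $\Gamma(e)$ over all order units. By (2.1), admissibility is preserved when $s$ or $t$ is decreased and when $s$ and $t$ are interchanged. The same holds for membership in $\Gamma(e)$ and in $\Gamma$. Write

$$D=\{(s,t)\in[0,1]^2\mid s^2+t^2\le1\}.$$

*Example 1* (compare Busch et al. (2013)): For the positive semidefinite matrices of order $n\ge2$ one has $\Gamma=D$. By a congruence we may take $e$ to be the identity. If $(s,t)\in D$, expanding $\frac12(e+\varepsilon sA+\eta tB)^2\ge0$ gives (2.1) with $C=\frac12st(AB+BA)$. Conversely, let $A,B$ be anticommuting symmetric involutions of order two, padded with zeros. Then (2.1) forces the upper $2\times2$ blocks of both $e+C$ and $e-C$ to have trace at least $2\sqrt{s^2+t^2}$. Hence $(s,t)\in D$.

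*Example 2:* Let $\Delta$ be a simplex centred at $0$, let $K$ be any convex body with $(1-\delta)\Delta\subset K\subset\Delta$, and let $Y$ be the affine functions on $K$. A function bounded by $1$ on $K$ is bounded by $(1+\delta)/(1-\delta)$ on $\Delta$, where exact decomposition is available. Thus $(\tau,\tau)\in\Gamma(1)$ for $\tau=(1-\delta)/(1+\delta)$. So at a single unit a cone may come arbitrarily close to exact decomposition without having it.

### 2.2 A Difference Inequality

For order units $x$ and $e$, let $d(x,e)$ be Thompson's distance, namely the least $R$ with $\exp(-R)e\le x\le\exp(R)e$. Given $A\in I(e)$, put

$$x_v=e\cosh v+A\sinh v,\qquad A_v=e\sinh v+A\cosh v\qquad(v\in\mathbb R).$$

Since $x_v\pm A_v=\exp(\pm v)(e\pm A)$, we have $A_v\in I(x_v)$. Also

$$x_{v+w}=x_v\cosh w+A_v\sinh w,\qquad d(x_{v+w},x_v)\le|w|. \tag{2.3}$$

For a linear functional $\psi$ which is bounded on $I(e)$, define

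$$g(v)=\sup\psi(I(x_v)).$$

By (2.3), $g$ is finite, non-negative and continuous.

**LEMMA 3:** *Let $\sigma>0$ and $0<t\le1$. Then $(\tanh\sigma,t)\in\Gamma(e)$ if and only if*

$$g(\sigma)+g(-\sigma)\ \ge\ 2t\cosh\sigma\; g(0) \tag{2.4}$$

*for every choice of $A$ and $\psi$.*

PROOF: For $s=\tanh\sigma$, the inclusion (2.2) reads

$$2t\cosh\sigma\; I(e)\ \subset\ N,\qquad N=I(x_\sigma)+I(x_{-\sigma}).$$

This gives (2.4) for admissible pairs, and by continuity for their limits.

Conversely, assume (2.4) and let $0<t'<t$. Suppose that for some $A$ a point $y\in 2t'\cosh\sigma\,I(e)$ lies outside $N$. The set $N$ is convex and contains a positive multiple of $I(e)$. Hence there is a functional $\psi$, bounded on $I(e)$, with $\psi\le1$ on $N$ and $\psi(y)\ge1$. Then

$$1\le 2t'\cosh\sigma\; g(0)\le \frac{t'}{t}\big(g(\sigma)+g(-\sigma)\big)\le\frac{t'}{t},$$

which is impossible. So $(\tanh\sigma,t')$ is admissible for every $t'<t$. □

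For $\sigma>0$ and $0\le\kappa<\sigma$ set

$$P(\sigma,\kappa)=\Big(\tanh\sigma,\ \frac{\cosh\kappa}{\cosh\sigma}\Big).$$

This parametrizes the points of $(0,1)^2$ with $s^2+t^2\ge1$. The circle corresponds to $\kappa=0$.

**LEMMA 4:** *Let $n\ge1$. If $P(\sigma,\kappa)\in\Gamma(x)$ whenever $d(x,e)\le(n-1)\sigma$, then $P(n\sigma,n\kappa)\in\Gamma(e)$.*

PROOF: Fix $A$ and $\psi$. Lemma 3, applied to $x_v$ and $A_v$, combines with (2.3) to give

$$g(v+\sigma)+g(v-\sigma)\ \ge\ 2\cosh\kappa\; g(v)\qquad(|v|\le(n-1)\sigma).$$

Put $G_k=g(k\sigma)+g(-k\sigma)$ and $c_k=\cosh k\kappa$. Then $G_1\ge c_1G_0$, and for $1\le k<n$,

$$G_{k+1}+G_{k-1}\ge2c_1G_k,\qquad c_{k+1}+c_{k-1}=2c_1c_k.$$

The numbers $W_k=c_kG_{k+1}-c_{k+1}G_k$ therefore satisfy $W_0\ge0$ and

$$W_k-W_{k-1}=c_k\,(G_{k+1}+G_{k-1}-2c_1G_k)\ge0.$$

Thus $G_k/c_k$ is non-decreasing for $k\le n$, and $G_n\ge 2\cosh(n\kappa)\,g(0)$. Lemma 3 completes the proof. □

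### 2.3 The Amplification Theorem

We now apply Lemma 4 twice, interchanging the coordinates in between.

**THEOREM 5:** *Let $(s,t)\in(0,1)^2$ satisfy $s^2+t^2>1$, and write $(s,t)=P(\sigma,\kappa)$ with $0<\kappa<\sigma$. There is a constant $C_0$, depending only on $(s,t)$, with the following property. If $(s,t)\in\Gamma(x)$ for every order unit $x$ with $d(x,e)\le R$, then $(\tau,\tau)\in\Gamma(e)$, where*

$$\tau=\max\{0,\ 1-C_0(1+R)\exp(-\kappa R/\sigma)\}. \tag{2.5}$$

PROOF: By enlarging $C_0$ we may suppose that $R\ge2\sigma$. Let $n=\lfloor R/(2\sigma)\rfloor$. By Lemma 4,

$$P(n\sigma,n\kappa)\in\Gamma(x)\qquad\text{whenever } d(x,e)\le R/2. \tag{2.6}$$

Define $\sigma_n$ and $\kappa_n$ by

$$\tanh\sigma_n=\frac{\cosh n\kappa}{\cosh n\sigma},\qquad \tanh\kappa_n=\frac{\sinh n\kappa}{\sinh n\sigma}, \tag{2.7}$$

and let $Q>0$ be given by

$$Q^2=\cosh^2n\sigma-\cosh^2n\kappa=\sinh^2n\sigma-\sinh^2n\kappa=\sinh n(\sigma+\kappa)\,\sinh n(\sigma-\kappa).$$

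Then $\cosh\sigma_n=(\cosh n\sigma)/Q$ and $\cosh\kappa_n=(\sinh n\sigma)/Q$. It follows that

$$\sinh(\sigma_n-\kappa_n)=\frac{\sinh n(\sigma-\kappa)}{Q^2}=\frac1{\sinh n(\sigma+\kappa)}, \tag{2.8}$$

so that $\kappa_n<\sigma_n$, and that

$$P(\sigma_n,\kappa_n)=\Big(\frac{\cosh n\kappa}{\cosh n\sigma},\ \tanh n\sigma\Big). \tag{2.9}$$

This is the pair in (2.6) with its coordinates interchanged. Hence it too lies in $\Gamma(x)$ whenever $d(x,e)\le R/2$.

Let $m=\lceil R/(2\sigma_n)\rceil$. A second use of Lemma 4 gives $P(m\sigma_n,m\kappa_n)\in\Gamma(e)$. The first coordinate of this pair is at least $\tanh(R/2)\ge1-2\exp(-R)$. The second is at least

$$\exp(-m(\sigma_n-\kappa_n))\ \ge\ 1-m(\sigma_n-\kappa_n).$$

By (2.7), $\sigma_n\ge\tanh\sigma_n\ge\frac12\exp(-n(\sigma-\kappa))$, so $m\le(1+R)\exp(n(\sigma-\kappa))$. Now (2.8) yields

$$m(\sigma_n-\kappa_n)\ \le\ \frac{(1+R)\exp(n(\sigma-\kappa))}{\sinh n(\sigma+\kappa)}\ \le\ \frac{2(1+R)\exp(-2n\kappa)}{1-\exp(-2\sigma)}.$$

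Since $2n\kappa\ge\kappa R/\sigma-2\kappa$, we obtain (2.5). □

**COROLLARY 6:** *In any space with an order unit exactly one of the following holds:*

*(i) $\Gamma=[0,1]^2$;*

*(ii) $\Gamma=D$;*

*(iii) $s^2+t^2<1$ for every $(s,t)\in\Gamma$ with $s,t>0$.*

PROOF: If $\Gamma$ has a point outside $D$, it has one in $(0,1)^2$. Letting $R\to\infty$ in Theorem 5 then gives (i).

Suppose that $\Gamma\subset D$ and that (iii) fails. Then $P(\sigma,0)\in\Gamma$ for some $\sigma>0$. The identity (2.9) remains valid for $\kappa=0$, with $\kappa_n=0$ and $\sigma_n\to0$. By Lemma 4, $P(m\sigma_n,0)\in\Gamma$ for all $m$ and $n$. These points are dense in the quarter circle, so (ii) holds. □

*Remark:* Two ideas from quantum theory suggested this argument. Changing the unit corresponds to local filtering, as in Popescu (1995). Lemma 4 corresponds to building a strong measurement from a random walk of weak ones, as in Oreshkov and Brun (2005). No Hilbert space structure is available here, and the circle arises from the interplay of Lemma 4 with the symmetry of (2.1).

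### 2.4 Exact Interpolation

The passage from arbitrarily small errors to no error is a standard successive approximation, which we include for completeness.

**PROPOSITION 7:** *Suppose that $Y$ is complete in the norm of an order unit $e$. If $\Gamma\not\subset D$, then $Y$ has the Riesz interpolation property.*

PROOF: By Corollary 6, every $(s,s)$ with $s<1$ is admissible at every order unit. Write $l\ll u$ when $u-l$ is an order unit.

Let $l_1,l_2\ll u_1,u_2$, and put

$$x=\tfrac12(u_1+u_2-l_1-l_2),\qquad p=\tfrac12(u_1-u_2),\qquad q=\tfrac12(l_1-l_2).$$

The four vectors $x\pm p\pm q$ are the order units $u_i-l_j$. Hence $p\pm q\in\theta I(x)$ for some $\theta\in(0,1)$. Choose $s\in(\theta,1)$, apply (2.1) at $x$ with $t=s$, $A=(p+q)/\theta$ and $B=(p-q)/\theta$, and multiply by $\theta/(2s)$. We obtain $C'$ with

$$\frac{\theta}{2s}\,x\pm p+C'\ge0,\qquad \frac{\theta}{2s}\,x\pm q-C'\ge0.$$

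Thus $y=\frac14(u_1+u_2+l_1+l_2)-C'$ satisfies $l_1,l_2\ll y\ll u_1,u_2$. By induction on the size of each set, such strict interpolation holds for any two non-empty finite sets.

Now let $l_1,l_2\le u_1,u_2$, and choose $y_0$ with $l_j-e\ll y_0\ll u_i+e$. Given $y_k$ with $l_j-2^{-k}e\ll y_k\ll u_i+2^{-k}e$, take $y_{k+1}$ strictly between

$$\{l_1-2^{-k-1}e,\ l_2-2^{-k-1}e,\ y_k-2^{-k}e\}\quad\text{and}\quad\{u_1+2^{-k-1}e,\ u_2+2^{-k-1}e,\ y_k+2^{-k}e\}.$$

The sequence $(y_k)$ is Cauchy, and its limit interpolates. □

Let $A(K)$ denote the continuous affine functions on a compact convex subset $K$ of a separated locally convex space. The set $K$ is a Choquet simplex exactly when $A(K)$ has the Riesz interpolation property (Alfsen (1971), Corollary II.3.11). We thus obtain a sharp form of the Namioka–Phelps test.

**COROLLARY 8:** *Suppose that $K$ is not a simplex, and let $\beta<2\sqrt2$. Then there are a strictly positive $e\in A(K)$, functions $A,B\in I(e)$, and functionals $\varphi,F,G$ with $\pm F\le\varphi$, $\pm G\le\varphi$ and $\varphi(e)=1$, such that*

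$$F(A+B)+G(A-B)>\beta.$$

PROOF: Choose $s\in(1/\sqrt2,1)$ with $2/s>\beta$. By Proposition 7, (2.1) with $t=s$ has no solution $C$ for some $e,A,B$. Separate the affine set of left-hand sides from $S^4$. This gives positive functionals $\varphi_{\varepsilon\eta}$, not all zero, with

$$\sum\varepsilon\eta\,\varphi_{\varepsilon\eta}=0,\qquad \sum\varphi_{\varepsilon\eta}(e+\varepsilon sA+\eta sB)\le0.$$

Set $\varphi=\varphi_{++}+\varphi_{--}=\varphi_{+-}+\varphi_{-+}$ and normalize so that $\varphi(e)=1$. With $F=\varphi_{--}-\varphi_{++}$ and $G=\varphi_{-+}-\varphi_{+-}$ we get $F(A+B)+G(A-B)\ge2/s$. □

The duality used here follows Wolf, Pérez-García and Fernández (2009). By the inequality of Cirel'son (1980), the same expression never exceeds $2\sqrt2$ for a matrix algebra. So the largest value allowed in quantum theory can be approached, or exceeded, on every non-simplex.

## 3. ORDER COMPLETENESS

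### 3.1 A Proof of Theorem 1(a)

By Section 1.3, Theorem 1(a) follows from the next result.

**THEOREM 9:** *If every $Y_e$ is complete and $I(\gamma)$ holds for some $\gamma<\gamma_0$, then $S$ is order complete.*

We use the following classical facts, where $K$ is the state space of a complete space $Y_e\neq\{0\}$. Numbers refer to Alfsen (1971).

1. $Y_e$ is order isomorphic and isometric to $A(K)$ (Kadison; II.1.8).
2. If $\varphi$ is extreme in $K$, then $\inf\{\varphi(w)\mid w\in Y_e,\ w\ge\pm z\}=|\varphi(z)|$ for all $z\in Y_e$ (Hervé; I.4.1).
3. If $K$ is a simplex whose set $\Omega$ of extreme points is closed, then restriction is an order isomorphism of $A(K)$ onto $C(\Omega)$ (Bauer; II.4.1 and II.4.3).
4. $C(\Omega)$ is order complete if disjoint open subsets of $\Omega$ have disjoint closures (Stone (1949)).

PROOF: *Step 1: Riesz interpolation.* Fix $e\in S$, $e\ne0$, and let $\lambda=1+2\gamma<\sqrt2$. Let $x$ be an order unit of $Y_e$ and let $A,B\in I(x)$. The sets

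$$L=\{\pm(A-B)-x\},\qquad U=\{\pm(A+B)+x\} \tag{3.1}$$

satisfy $0\le u-l\le4x$. So $I(\gamma)$ gives $y\in Y_e$ with

$$\lambda x\pm(A+B)-y\ge0,\qquad \lambda x\pm(A-B)+y\ge0.$$

This is (2.1) with $s=t=1/\lambda$ and $C=-y/\lambda$. Since $2/\lambda^2>1$, Proposition 7 shows that $Y_e$ has the Riesz interpolation property. So does $Y$, because any $l_1,l_2\le u_1,u_2$ lie in $l_1+Y_e$ for $e=u_1+u_2-l_1-l_2$.

*Step 2: The extreme states of $Y_e$ form a closed set.* For $z\in Y_e$ let $U(z)=\{w\in Y_e\mid w\ge\pm z\}$. By Step 1 this set is directed downwards. Given $w_0\in U(z)$, apply $I(\gamma)$, with $w_0$ in place of $e$, to $\{\pm z\}$ and $\{w\in U(z)\mid w\le w_0\}$. Adding $\gamma w_0$ to the resulting vector gives $w_1\in U(z)$ with

$$w_1\le w+2\gamma w_0$$

for all $w\in U(z)$ below $w_0$. By directedness this holds for all $w\in U(z)$. Fact 2 now shows that

$$\varphi(w_1)\le|\varphi(z)|+2\gamma\varphi(w_0) \tag{3.2}$$

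for every extreme state $\varphi$, and hence for every state in the closure of the extreme states.

Let $\varphi$ lie in that closure and let $\varphi(z)=0$. By (3.2), the non-negative number $\delta=\inf\varphi(U(z))$ satisfies $\delta\le2\gamma\delta$, so $\delta=0$. If $\varphi=\frac12(\varphi_1+\varphi_2)$ with $\varphi_1,\varphi_2$ states, then

$$|\varphi_1(z)|\le\varphi_1(w)\le2\varphi(w)\qquad(w\in U(z)).$$

Thus $\varphi_1$ vanishes on the kernel of $\varphi$, and $\varphi_1=\varphi$. So $\varphi$ is extreme.

*Step 3: $Y_e$ is order complete.* By Steps 1 and 2 and Fact 3 we may identify $Y_e$ with $C(\Omega)$ and $e$ with $1$. Let $V,W$ be disjoint open subsets of $\Omega$. Apply $I(\gamma)$ to

$$L=\{l\mid 0\le l\le2,\ l=0\text{ off }V\},\qquad U=\{u\mid 0\le u\le2,\ u=2\text{ off }W\}.$$

By Urysohn's lemma, the resulting continuous function is at least $2-\gamma$ on $V$ and at most $\gamma$ on $W$. Hence $V$ and $W$ have disjoint closures, and Fact 4 applies.

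*Step 4: $Y$ is order complete.* Suppose first that $l\le b$ and $0\le b$. Let $l^+$ be the supremum of $l$ and $0$ in $Y_{2b-l}$. If $u\in Y$ also dominates $l$ and $0$, Step 1 gives $u'$ with $l,0\le u'\le u,b$. Then $u'\in Y_{2b-l}$, so $l^+\le u'\le u$. Thus any two vectors with a common upper bound have a supremum in $Y$. By symmetry, any two with a common lower bound have an infimum.

Now let $L$ be a non-empty set with an upper bound $b$. After a translation, $0\in L$. The set $\{l^+\mid l\in L\}\subset[0,b]$ has a supremum $y$ in $Y_b$, and $y$ dominates $L$. If $u$ is any upper bound of $L$, then $u\wedge b$ lies in $[0,b]$ and dominates every $l^+$. Hence $y\le u$, and $y=\sup L$. □

### 3.2 Two Consequences

When interpolation fails, the gap is already present in very small linear programs.

**COROLLARY 10:** *Suppose that every $Y_e$ is complete and that $Y$ lacks the Riesz interpolation property. For each $\gamma<\gamma_0$ there is a regular program (P) with no $\gamma$-multiplier, in which $\mu$ and $\nu$ are attained and the graph of $H$ is the convex hull of at most six points.*

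PROOF: Step 1 uses $I(\gamma)$ only for the sets (3.1). For these, (1.5) lists at most six points. □

This applies to every closed pointed finite dimensional cone which is not generated by linearly independent vectors.

Recall that a Banach space is *$\lambda$-injective* if it is the range of a projection of norm at most $\lambda$ in every Banach space containing it isometrically.

**COROLLARY 11:** *If there is $\lambda<(1+\sqrt2)/2$ such that every $Y_e$ is a $\lambda$-injective Banach space, then $S$ is order complete.*

PROOF: We may suppose $\lambda\ge1$. Let $L,U,e$ be as in $I(\gamma)$, with $e\ne0$. After a translation, $L$ and $U$ lie in $Y_e=A(K)\subset\ell_\infty(K)$. Let $z$ be the pointwise supremum of $L$. Then $\|z-l-e\|\le1$ and $\|u-z-e\|\le1$ for all $l$ and $u$. If $y$ is the image of $z$ under a projection onto $Y_e$ of norm at most $\lambda$, then $y-l$ and $u-y$ both dominate $(1-\lambda)e$. So $I(\lambda-1)$ holds, and Theorem 9 applies. □

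We do not claim that the constant in Corollary 11 is sharp.

## 4. THE LORENTZ CONES

### 4.1 A Proof of Theorem 1(b)

Let $S$ be the Lorentz cone in $\mathbb R\times E$. We must deduce (1.4) from (1.3) with $\lambda=\sqrt2$.

If $e$ lies on the boundary of $S$, then $I(e)=[-1,1]e$. All the $a_i$ and $b_j$ then lie in one translate of $\mathbb Re$, and the scalar case gives (1.4) with $\lambda=1$. Otherwise a Lorentz transformation and a dilation reduce us to $e=(1,0)$, for which

$$I(e)=\{(\alpha,v)\mid |\alpha|+\|v\|\le1\}.$$

Order intervals are weakly compact. It therefore suffices to solve (1.4) for each $\lambda>\sqrt2$ and for finite families. We may then suppose that $E$ is finite dimensional and non-zero.

Suppose there is no solution. The affine set

$$\big\{\big((a_i+\lambda r_ie-y)_i,\ (y-b_j+\lambda r_j'e)_j\big)\ \big|\ y\in Y\big\}$$

then misses the corresponding power of $S$. Separation gives positive functionals $\varphi_i,\psi_j$, not all zero, with $\sum\varphi_i=\sum\psi_j$ and

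$$\sum_j\psi_j(b_j)-\sum_i\varphi_i(a_i)\ \ge\ \lambda\Big(\sum_i r_i\varphi_i(e)+\sum_j r_j'\psi_j(e)\Big). \tag{4.1}$$

Every positive functional is a non-negative combination of two functionals $(1,n)$ with $\|n\|=1$. After repeating indices and normalizing, we may assume that

$$\varphi_i=p_i(1,n_i),\qquad \psi_j=q_j(1,n_j'),\qquad \sum p_in_i=\sum q_jn_j'=\bar n,$$

where $p,q$ are probability vectors and $\|n_i\|=\|n_j'\|=1$. Let $\mathbb E$ denote the average with weights $p_iq_j$. Write

$$b_j-a_i=(\delta_{ij},z_{ij}),\qquad m_{ij}=n_i+n_j'-\bar n.$$

The average of $m_{ij}$ over $j$ is $n_i$, and its average over $i$ is $n_j'$. So (4.1) becomes

$$\mathbb E\big[\delta_{ij}+\langle m_{ij},z_{ij}\rangle\big]\ \ge\ \lambda\,\mathbb E[r_i+r_j']. \tag{4.2}$$

Let $c=(2-\|\bar n\|^2)^{1/2}$, so that $1\le c\le\sqrt2$. For each fixed $i$,

$$\sum_jq_j\|m_{ij}\|^2=\|n_i\|^2+\sum_jq_j\|n_j'-\bar n\|^2=c^2,$$

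and likewise $\sum_ip_i\|m_{ij}\|^2=c^2$ for each fixed $j$. Hence the weights

$$\omega_{ij}=\frac{\|m_{ij}\|^2+c^2}{2c}\ \ge\ \|m_{ij}\|$$

have average $c$ over either index when the other is fixed. By (1.3),

$$\|z_{ij}\|\ \le\ r_i+r_j'-|\delta_{ij}|\ \le\ r_i+r_j'-\delta_{ij}/c.$$

The last expression is a function of $i$ plus a function of $j$. Consequently

$$\mathbb E\langle m_{ij},z_{ij}\rangle\ \le\ \mathbb E\big[\omega_{ij}(r_i+r_j'-\delta_{ij}/c)\big]\ =\ c\,\mathbb E[r_i+r_j']-\mathbb E\,\delta_{ij}.$$

Since $c\le\sqrt2<\lambda$ and the radii are positive, this contradicts (4.2). □

### 4.2 Two Final Examples

*Example 3:* Theorem 1(b) does not extend to all semidefinite cones, although by Example 1 they have the same region $\Gamma$ as the three dimensional Lorentz cone. Let $n$ be a power of 2 and let $J$ be the identity matrix of order $n$. Let $E_i$ and $F_j$ be the rank one projections onto the standard basis and onto a Hadamard basis. Then $\|E_i+F_j\|=1/c$, where $c=\sqrt n/(\sqrt n+1)$.

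Apply $I(\gamma)$ with $e=J/2$ to $L=\{cF_j\}$ and $U=\{J-cE_i\}$. Computing the trace of $y$ in the two bases gives

$$c-\gamma/2\ \le\ (\operatorname{tr}y)/n\ \le\ 1-c+\gamma/2.$$

Thus $M(\gamma)$ requires $\gamma\ge(\sqrt n-1)/(\sqrt n+1)$, which exceeds $\gamma_0$ when $n\ge4$.

*Example 4:* Linear closedness cannot be dropped from Theorem 1(a). Let $S$ be the open positive quadrant in $\mathbb R^2$ together with $0$. This cone is not order complete. For $e\neq0$, solve (1.4) with $\lambda=1$ in the order of the closed quadrant. The solution satisfies (1.4) in the order of $S$ for every $\lambda>1$. The case $e=0$ is trivial, and the proof of Lemma 2 does not use linear closedness. So $S$ has $M(\gamma)$ for every $\gamma>0$.
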